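# A short convergence proof for heavy-ball-based optimal thresholding algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Zhou and Zhao combined optimal $k$-thresholding with heavy-ball momentum and proved error bounds for the resulting algorithms under the restricted isometry property. Their main theorem treats the relaxed algorithms HBROT$\omega$ and HBROTP$\omega$. Its proof relies on a sorted block decomposition of the weight vectors, a special norm inequality and a case analysis with an auxiliary parameter. We give a short, self-contained proof in which these devices are replaced by the triangle inequality and the fact that a convex function on a polytope is maximized at a vertex. The theorem is obtained with its original parameter ranges and constants, as a special case of a sharper bound. For $\omega=1$, the admissible values of $\delta_{3k}$ rise from about $0.2118$ and $0.2079$ to $0.2740$ and $0.2658$. A brief proof of the companion theorem for the unrelaxed algorithms is also included.

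**Keywords** Sparse linear inverse problems · optimal $k$-thresholding · heavy-ball method · restricted isometry property

## 1 Introduction

A sparse linear inverse problem asks for a sparse or nearly sparse vector $x\in\mathbb R^n$, given the measurements

$$y=Ax+\nu, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $m<n$, and $\nu$ is noise. Thresholding algorithms for this problem alternate a gradient step with a selection of $k$ entries. The optimal $k$-thresholding of Zhao [10] selects the entries that fit $y$ best. Its relaxed version replaces this binary selection by a vector of weights, computed from a convex program that may be applied $\omega$ times in succession. These methods were analyzed by Zhao [10] and by Zhao and Luo [11] under the restricted isometry property (RIP).

Sun, Zhou and Zhao [6] added the heavy-ball momentum of Polyak [4] and obtained two pairs of algorithms:

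- heavy-ball-based optimal $k$-thresholding (HBOT) and its pursuit version HBOTP;
- their relaxations HBROT$\omega$ and HBROTP$\omega$.

The main theorem of that paper, [6, Theorem 2], is the error bound for the second pair. The difficulty is that a vector multiplied by relaxed weights need not be sparse, so the RIP does not apply to it directly.

The established remedy [9, 10, 11] is to sort the weights, cut the vector into blocks of size $k$, and show that the largest weights of the blocks add up to less than $2$. To handle the step size and the momentum, [6] also bounds the sum of the squares of these weights, using an inequality between the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. The blockwise estimates are then combined with two further lemmas from [11], a distinction of two cases, and a min–max problem for the parameter that separates the cases. The later algorithm of [5] needs no such decomposition, because it compresses a vector that is already $2k$-sparse.

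In this paper we apply the RIP only at the vertices of the polytope of weights, where the weighted vector is $k$-sparse. Convexity then gives the same estimate for all weights. As a result, a whole iteration is controlled by a single number: the norm of the $k$ largest entries of the error after the heavy-ball step. This is the content of Lemmas 4 and 5. They replace Lemmas 5–9, Corollary 2 and the case analysis of [6], together with the three lemmas of [11] used there.

The ingredients have precedents. Zhao [10, proof of Lemma 2.2] observed that the vertices of this polytope are binary, and used this to motivate the relaxation. Convex combinations of sparse vectors were used in the RIP analysis of $\ell_1$-minimization by Cai and Zhang [1] and by Xu and Xu [8]. Comparing each weight vector with the indicator of the target support comes from [10, 11]. For $\omega=1$ without momentum, Xu and Zhang [9] already use a triangle inequality in place of a case distinction, while keeping the blocks. To our knowledge, the vertex estimate has not been used before in the error analysis of these algorithms.

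Section 2 fixes the notation and describes the algorithms. Section 3 proves the companion result [6, Theorem 1] on HBOT and HBOTP. Section 4, which does not depend on Section 3, proves the main theorem. Every lemma that we use is proved here.

## 2 Preliminary and algorithms

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\circ$ for the entrywise product. For $T\subseteq\{1,\dots,n\}$, the complement is $\overline T$, and $h_T$ agrees with $h$ on $T$ and vanishes elsewhere. The set $\mathcal L_k(h)$ consists of exactly $k$ indices at which $|h_i|$ is largest, and $\mathcal H_k(h):=h_{\mathcal L_k(h)}$. Ties, here and among minimizers below, may be broken arbitrarily. Put

$$\mathcal P^k:=\Big\{w\in[0,1]^n:\ \sum_i w_i=k\Big\},\qquad \mathcal W^k:=\mathcal P^k\cap\{0,1\}^n .$$

Throughout, $x$ is any vector satisfying (1.1), and

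$$S:=\mathcal L_k(x),\qquad \nu':=\nu+Ax_{\overline S},\qquad E:=I-A^TA .$$

Thus $y=Ax_S+\nu'$. The submatrix of $E$ with rows in $T$ and columns in $U$ is $E_{T,U}$.

### 2.2 Definitions and basic inequalities

**Definition 1** [2]. The restricted isometry constant $\delta_t$ is the least $\delta\ge0$ such that $(1-\delta)\|h\|^2\le\|Ah\|^2\le(1+\delta)\|h\|^2$ for every $t$-sparse $h$. Equivalently, $\delta_t=\max_{|T|\le t}\|E_{T,T}\|$.

The constants $\delta_t$ are nondecreasing in $t$. Also $\delta_{2k}>0$, since otherwise $A^TA=I$, which is impossible for $m<n$.

**Lemma 1** [3]. *(i) If $|T\cup\operatorname{supp}(h)|\le t$, then $\|(Eh)_T\|\le\delta_t\|h\|$. (ii) If $|T|\le k$, then $\|(A^T\nu')_T\|\le\sqrt{1+\delta_k}\,\|\nu'\|$.*

*Proof.* Part (i) holds because passing to a submatrix does not increase the norm. For (ii), the columns of $A$ indexed by $T$ form a matrix of norm at most $\sqrt{1+\delta_k}$, and its transpose has the same norm. ∎

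**Lemma 2** [7]. *Let $b_1,b_2,b_3\ge0$ with $b_1+b_2<1$. Suppose that nonnegative numbers $r_p$ satisfy $r_{p+1}\le b_1r_p+b_2r_{p-1}+b_3$ for $p\ge1$. Then $\theta:=\big(b_1+\sqrt{b_1^2+4b_2}\big)/2<1$ and*

$$r_p\le\theta^{p-1}\big[r_1+(\theta-b_1)r_0\big]+\frac{b_3}{1-\theta}\qquad(p\ge1).$$

*Proof.* We have $\theta\ge b_1$ and $\theta(\theta-b_1)=b_2$. If $\theta\ge1$, then $\theta=b_1+b_2/\theta<1$, a contradiction. The numbers $s_p:=r_p+(\theta-b_1)r_{p-1}\ge r_p$ satisfy $s_{p+1}\le\theta s_p+b_3$. Iterating this inequality gives the claim. ∎

### 2.3 Algorithms

The algorithms of [6] take parameters $\alpha>0$, $\beta\ge0$ and initial points $x^0,x^1$. As in the analysis of [6], the initial points are $k$-sparse (see Remark 1(ii)). Iteration $p\ge1$ has three steps.

**S1.** Compute $u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1})$.

**S2.** Form a $k$-sparse vector $x^\sharp$.

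- For HBOT and HBOTP, $x^\sharp=u^p\circ w^*$, where $w^*$ minimizes $\|y-A(u^p\circ w)\|$ over $\mathcal W^k$.
- For HBROT$\omega$ and HBROTP$\omega$, start from $v^{(0)}=u^p$. For $j=1,\dots,\omega$, let $w^{(j)}$ minimize $\|y-A(v^{(j-1)}\circ w)\|$ over $\mathcal P^k$, and put $v^{(j)}=v^{(j-1)}\circ w^{(j)}$. Then $x^\sharp=\mathcal H_k(v^{(\omega)})$.

**S3.** For HBOT and HBROT$\omega$, take $x^{p+1}=x^\sharp$. For HBOTP and HBROTP$\omega$, take as $x^{p+1}$ a minimizer of $\|y-Ah\|$ subject to $\operatorname{supp}(h)\subseteq\operatorname{supp}(x^\sharp)$.

From now on,

$$r_p:=\|x^p-x_S\|,\qquad a:=|1+\beta-\alpha| .$$

Step S1 can be written as

$$u^p-x_S=(1+\beta-\alpha)(x^p-x_S)+\alpha E(x^p-x_S)-\beta(x^{p-1}-x_S)+\alpha A^T\nu' .$$

By Lemma 1(ii), every set $T$ with $|T|\le k$ therefore satisfies

$$\|(u^p-x_S)_T\|\le a r_p+\alpha\|[E(x^p-x_S)]_T\|+\beta r_{p-1}+\alpha\sqrt{1+\delta_k}\,\|\nu'\| . \tag{2.1}$$

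Since $y=Ax_S+\nu'$, Definition 1 also gives

$$\|y-Au^p_S\|\le\sqrt{1+\delta_k}\,\|(u^p-x_S)_S\|+\|\nu'\| . \tag{2.2}$$

## 3 Analysis of HBOT and HBOTP

In this section $\delta:=\delta_{2\lceil k/2\rceil}$, which is the constant $\delta_{k+s(k)}$ of [6]. The next lemma contains the two estimates from [6, 11] that are needed. It uses the halving of supports from [11], in a form that covers even and odd $k$ together.

**Lemma 3.** *If $h$ has at most $k$ nonzero entries outside $S$, then*

$$\|Ah\|^2\ge(1-2\delta_k-\delta)\|h\|^2,\qquad \|(Eh)_S\|\le\sqrt5\,\delta\|h\| .$$

*Proof.* A $2\times2$ block matrix is the sum of its diagonal and antidiagonal parts. Its norm is thus at most the largest norm of a diagonal block plus the largest norm of an off-diagonal block.

Let $U=\operatorname{supp}(h)\setminus S$. Split each of $S$ and $U$ into a first part of size at most $\lceil k/2\rceil$ and a second part of size at most $\lfloor k/2\rfloor$. The block bound gives $\|E_{S,U}\|\le\delta+\delta_k$. Applied again, it gives $\|E_{S\cup U,S\cup U}\|\le2\delta_k+\delta$, which proves the first inequality. Moreover, $\|(Eh)_S\|\le\delta\|h_S\|+2\delta\|h_U\|\le\sqrt5\,\delta\|h\|$. ∎

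**Theorem 1** ([6, Theorem 1]). *Let $\delta<\gamma^*$, where $\gamma^*\approx0.2274$ is the root of $5\gamma^3+5\gamma^2+3\gamma=1$ in $(0,1)$. Put $\eta:=\sqrt{(1+\delta_k)/(1-2\delta_k-\delta)}$ and suppose that*

$$0\le\beta<\frac{1+1/\eta}{1+\sqrt5\,\delta}-1,\qquad \frac{1+2\beta-1/\eta}{1-\sqrt5\,\delta}<\alpha<\frac{1+1/\eta}{1+\sqrt5\,\delta}.$$

*Let $b:=\eta(a+\sqrt5\,\alpha\delta)$ and $\theta:=\big(b+\sqrt{b^2+4\eta\beta}\big)/2$. Then $\theta<1$, and the iterates of HBOT and HBOTP satisfy*

$$r_p\le\theta^{p-1}\big[r_1+(\theta-b)r_0\big]+\frac{2+(1+\delta_k)\alpha}{(1-\theta)\sqrt{1-2\delta_k-\delta}}\,\|\nu'\| .$$

*Proof.* The indicator of $S$ lies in $\mathcal W^k$, so $\|y-Ax^{p+1}\|\le\|y-Au^p_S\|$. Lemma 3 and (2.2) give

$$\sqrt{1-2\delta_k-\delta}\;r_{p+1}\le\sqrt{1+\delta_k}\,\|(u^p-x_S)_S\|+2\|\nu'\| .$$

By (2.1) with $T=S$ and Lemma 3,

$$r_{p+1}\le b r_p+\eta\beta r_{p-1}+\frac{2+(1+\delta_k)\alpha}{\sqrt{1-2\delta_k-\delta}}\,\|\nu'\| .$$

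The two bounds on $\alpha$ say that $\pm(1+\beta-\alpha)+\sqrt5\,\alpha\delta+\beta<1/\eta$. Hence $b+\eta\beta<1$, and Lemma 2 applies. ∎

## 4 Analysis of HBROT$\omega$ and HBROTP$\omega$

In this section $\delta_{2k}<1$, and

$$t_k:=\sqrt{\frac{1+\delta_k}{1-\delta_{2k}}},\qquad z_k:=\sqrt{1-\delta_{2k}^2},\qquad K:=(\omega+1)t_k+1 .$$

Fix an iteration $p$ and let

$$R:=\max_{|T|\le k}\|(u^p-x_S)_T\| .$$

All weights lie in $[0,1]$, and $x_S$ vanishes outside $S$. Hence

$$\|v^{(j)}_T\|\le R\qquad\text{whenever }T\subseteq\overline S,\ |T|\le k,\ 0\le j\le\omega . \tag{4.1}$$

The key lemma passes from such small sets to sets of any size.

**Lemma 4.** *For every $\Omega\subseteq\overline S$ and $1\le j\le\omega$, we have $\|Av^{(j)}_\Omega\|\le\sqrt{1+\delta_k}\,R$.*

*Proof.* The left-hand side is the value at $w^{(j)}$ of the convex function $f(w)=\|A(v^{(j-1)}_\Omega\circ w)\|$. The maximum of $f$ over $\mathcal P^k$ is attained at a vertex.

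Every vertex is binary. Indeed, a point of $\mathcal P^k$ with one fractional entry has a second one, because the entries sum to an integer, and these two can be perturbed by $\pm(\varepsilon,-\varepsilon)$ within $\mathcal P^k$.

So the maximum is attained at the indicator of a set $T$ with $|T|=k$. There $f$ equals $\|Av^{(j-1)}_{\Omega\cap T}\|$, which is at most $\sqrt{1+\delta_k}\,R$ by Definition 1 and (4.1). ∎

This is enough to bound the error of the whole step S2.

**Lemma 5.** *The vector $x^\sharp=\mathcal H_k(v^{(\omega)})$ satisfies*

$$\|x^\sharp-x_S\|\le KR+\frac{2\|\nu'\|}{\sqrt{1-\delta_{2k}}} .$$

*Proof.* The indicator of $S$ lies in $\mathcal P^k$, so the optimality of $w^{(j)}$ gives $\|y-Av^{(j)}\|\le\|y-Av^{(j-1)}_S\|$. For any $V\supseteq S$, the triangle inequality and Lemma 4 with $\Omega=\overline V$ then yield

$$\|y-Av^{(j)}_V\|\le\|y-Av^{(j-1)}_S\|+\sqrt{1+\delta_k}\,R . \tag{4.2}$$

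Write $v=v^{(\omega)}$ and $X=\mathcal L_k(v)$, so that $x^\sharp=v_X$. Apply (4.2) with $V=S\cup X$ for $j=\omega$ and with $V=S$ for $j<\omega$. Together with (2.2), this gives

$$\|y-Av_{S\cup X}\|\le(\omega+1)\sqrt{1+\delta_k}\,R+\|\nu'\| .$$

Since $y=Ax_S+\nu'$ and $v_{S\cup X}-x_S$ is $2k$-sparse, it follows that

$$\|v_{S\cup X}-x_S\|\le(\omega+1)t_kR+\frac{2\|\nu'\|}{\sqrt{1-\delta_{2k}}} .$$

Finally, $|S\setminus X|=|X\setminus S|$, and $X$ indexes the entries of $v$ of largest magnitude. By (4.1),

$$\|x^\sharp-v_{S\cup X}\|=\|v_{S\setminus X}\|\le\|v_{X\setminus S}\|\le R .$$

Adding the last two estimates proves the lemma. ∎

For the pursuit step we use the standard estimate of Foucart.

**Lemma 6** [3]. *In HBROTP$\omega$,*

$$r_{p+1}\le\frac{\|x^\sharp-x_S\|}{z_k}+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}}\,\|\nu'\| .$$

*Proof.* Put $T=\operatorname{supp}(x^\sharp)$, $h=x^{p+1}-x_S$, $L=\|x^\sharp-x_S\|/z_k$ and $\varepsilon=\sqrt{1+\delta_k}\,\|\nu'\|$. We may assume that $D:=\|h\|-L>0$.

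Outside $T$ the vector $h$ agrees with $x^\sharp-x_S$, so $\|h_{\overline T}\|\le z_kL$. The normal equations of S3 read $h_T=(Eh+A^T\nu')_T$, so Lemma 1 gives $\|h_T\|\le\delta_{2k}L+(\delta_{2k}D+\varepsilon)$. By the triangle inequality in $\mathbb R^2$,

$$L+D=\|h\|\le\sqrt{z_k^2L^2+\delta_{2k}^2L^2}+\delta_{2k}D+\varepsilon=L+\delta_{2k}D+\varepsilon .$$

Thus $D\le\varepsilon/(1-\delta_{2k})$. ∎

To treat both algorithms at once, set

$$(\tau,\chi):=(1,0)\ \text{ for HBROT}\omega,\qquad (\tau,\chi):=\Big(z_k,\ \frac{\sqrt{1+\delta_k}}{1-\delta_{2k}}\Big)\ \text{ for HBROTP}\omega .$$

**Theorem 2.** *Let $\delta_{2k}<1$, and let $b_1,b_2,b_3$ be any numbers such that $b_1+b_2<\tau$ and*

$$b_1\ge K(a+\alpha\delta_{3k}),\qquad b_2\ge K\beta,\qquad b_3\ge K\alpha\sqrt{1+\delta_k}+\frac{2}{\sqrt{1-\delta_{2k}}} . \tag{4.3}$$

*Then $\theta:=\big(b_1+\sqrt{b_1^2+4b_2\tau}\big)/(2\tau)<1$, and the iterates of HBROT$\omega$ and HBROTP$\omega$ satisfy*

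$$r_p\le\theta^{p-1}\Big[r_1+\Big(\theta-\frac{b_1}{\tau}\Big)r_0\Big]+\frac{1}{1-\theta}\Big(\frac{b_3}{\tau}+\chi\Big)\|\nu'\|\qquad(p\ge1). \tag{4.4}$$

*Proof.* The vector $x^p-x_S$ is $2k$-sparse, so (2.1) and Lemma 1(i) give

$$R\le(a+\alpha\delta_{3k})r_p+\beta r_{p-1}+\alpha\sqrt{1+\delta_k}\,\|\nu'\| .$$

By Lemma 5 and (4.3), $\|x^\sharp-x_S\|\le b_1r_p+b_2r_{p-1}+b_3\|\nu'\|$. Moreover, $r_{p+1}\le\|x^\sharp-x_S\|/\tau+\chi\|\nu'\|$. This is trivial for HBROT$\omega$ and is Lemma 6 for HBROTP$\omega$. Now apply Lemma 2 with the coefficients $b_1/\tau$, $b_2/\tau$ and $(b_3/\tau+\chi)\|\nu'\|$. ∎

The main theorem of [6] corresponds to one particular choice of $b_1,b_2,b_3$. To state it, we recall the constants of that paper. For $n>3k$, let $\sigma:=\lceil(n-2k)/k\rceil\ge2$. Put $\xi_\sigma:=2/\sqrt\sigma+\sqrt\sigma/4$ if $\sigma<8$, and $\xi_\sigma:=\sqrt2$ otherwise. We shall use only that $1\le\xi_\sigma\le2$. Define

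$$\begin{aligned}
c_\sigma&:=(\omega\xi_\sigma+1)a+\alpha(2\omega\delta_{3k}+\delta_{2k}),\\
c_{1,\sigma}&:=[(\omega-1)\xi_\sigma+1]a+\alpha[2(\omega-1)\delta_{3k}+\delta_{2k}],\\
d_0&:=t_k(\omega\xi_\sigma+1),\qquad d_1:=t_k(2\omega\delta_{3k}+\delta_{2k})+\delta_{3k},\\
d_2&:=t_k[(\omega-1)\xi_\sigma+1]\,\frac{2\omega\delta_{3k}+\delta_{2k}}{2(\omega-1)\delta_{3k}+\delta_{2k}} .
\end{aligned}$$

The function

$$G_\omega(\gamma):=(2\omega+1)\gamma\sqrt{\frac{1+\gamma}{1-\gamma}}+\gamma$$

increases strictly from $0$ to $\infty$ on $[0,1)$. Hence the equations $G_\omega(\gamma)=1$ and $G_\omega(\gamma)=\sqrt{1-\gamma^2}$ have unique roots in $(0,1)$, denoted by $\gamma^*(\omega)$ and $\gamma^\sharp(\omega)$, respectively.

**Theorem 3** ([6, Theorem 2]). *Let $n>3k$. Assume that $\delta_{3k}<\gamma^*(\omega)$ for HBROT$\omega$, or that $\delta_{3k}<\gamma^\sharp(\omega)$ for HBROTP$\omega$. Suppose also that*

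$$0\le\beta<\frac{\tau-d_1}{1+d_1+d_2},\qquad \frac{(d_0+d_2+2)\beta+d_0+1-\tau}{d_0-d_1+1}<\alpha<\frac{d_0+1+\tau-(d_2-d_0)\beta}{d_0+d_1+1}. \tag{4.5}$$

*Then $\theta<1$ and (4.4) holds with*

$$\begin{aligned}
b_1&=t_kc_\sigma+a+\alpha\delta_{3k},\qquad b_2=\beta t_k[(\omega-1)\xi_\sigma+1]\frac{c_\sigma}{c_{1,\sigma}}+\beta,\\
b_3&=\frac{\alpha(2\omega-1)(1+\delta_k)+2}{\sqrt{1-\delta_{2k}}}\cdot\frac{2\delta_{3k}}{2(\omega-1)\delta_{3k}+\delta_{2k}}\cdot\frac{c_\sigma}{c_\sigma-c_{1,\sigma}}+\alpha\sqrt{1+\delta_k}.
\end{aligned}$$

The cases $\tau=1$ and $\tau=z_k$ are exactly parts (i) and (ii) of the theorem in [6], where $\theta$ is called $\theta_1$ and $\theta_2$.

*Proof.* We check the hypotheses of Theorem 2. Put

$$g:=\xi_\sigma a+2\alpha\delta_{3k}>0,\qquad \lambda:=\frac{a+\alpha\delta_{2k}}{g},\qquad \lambda_0:=\frac{\delta_{2k}}{2\delta_{3k}}\in\Big(0,\frac12\Big].$$

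Then $c_\sigma=(\omega+\lambda)g$ and $c_{1,\sigma}=(\omega-1+\lambda)g$. Also $\lambda_0\le\lambda\le1$, because $1\le\xi_\sigma\le2$. Therefore

$$\frac{\omega+1}{\omega}\le\frac{c_\sigma}{c_{1,\sigma}}\le\frac{\omega+\lambda_0}{\omega-1+\lambda_0}=\frac{2\omega\delta_{3k}+\delta_{2k}}{2(\omega-1)\delta_{3k}+\delta_{2k}} . \tag{4.6}$$

The three inequalities in (4.3) now follow from $\xi_\sigma\ge1$ and $2\omega\ge\omega+1$.

- For $b_1$, we have $c_\sigma\ge(\omega+1)(a+\alpha\delta_{3k})$.
- For $b_2$, combine $(\omega-1)\xi_\sigma+1\ge\omega$ with the lower bound in (4.6).
- For $b_3$, the product of its second and third fractions is $\frac{\omega+\lambda}{\omega-1+\lambda_0}\ge\frac{2\omega}{2\omega-1}$. Hence $b_3\ge(2\omega t_k+1)\alpha\sqrt{1+\delta_k}+2/\sqrt{1-\delta_{2k}}$.

It remains to show that $b_1+b_2<\tau$. The upper bound in (4.6) gives

$$b_1+b_2\le(d_0+1)a+d_1\alpha+(d_2+1)\beta .$$

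The assumption on $\delta_{3k}$ gives $d_1\le G_\omega(\delta_{3k})<\tau\le1$, so the denominators in (4.5) are positive. Once they are cleared, the two bounds on $\alpha$ become

$$\pm(d_0+1)(1+\beta-\alpha)+d_1\alpha+(d_2+1)\beta<\tau . \tag{4.7}$$

Since $a=|1+\beta-\alpha|$, we conclude that $b_1+b_2<\tau$. ∎

The ranges in (4.5) are nonempty: we have $d_1<\tau$, and the upper bound on $\beta$ says precisely that $\alpha=1+\beta$ satisfies (4.7). Choosing equality in (4.3) gives a stronger result.

**Corollary 1.** *Let $\delta_{2k}<1$ and*

$$K\big(|1+\beta-\alpha|+\alpha\delta_{3k}+\beta\big)<\tau . \tag{4.8}$$

*Then $\theta<1$ and (4.4) holds with $b_1,b_2,b_3$ equal to the right-hand sides of (4.3). In particular, if $x$ is $k$-sparse and $\nu=0$, then $x^p$ converges to $x$ at a geometric rate.*

**Remark 1.**

(i) Corollary 1 does not require $n>3k$. Condition (4.8) holds for all $(\alpha,\beta)$ near $(1,0)$ as soon as $K\delta_{3k}<\tau$. Consequently, the factor $2\omega+1$ in $G_\omega$ can be lowered to $\omega+1$ when (4.8) is used in place of (4.5). For $\omega=1$ the sufficient conditions compare as follows.

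| Algorithm | Bound on $\delta_{3k}$ in [6] | Bound from Corollary 1 |
|---|---|---|
| HBROT | 0.2118 | 0.2740 |
| HBROTP | 0.2079 | 0.2658 |

The choice $(\alpha,\beta)=(1,0)$ gives the same bounds for the algorithms without momentum in [10, 11].

(ii) The sparsity of $x^1$ is implicit in [6], where it is used in Remark 2 and in the proofs. Theorem 3 would be false without it. Take $A=[I\ \ H]$, where $H$ is an orthogonal matrix with entries $\pm1/\sqrt m$ and $m$ is large. Then $\delta_{3k}\le3k/\sqrt m$, $AA^T=2I$, and $E$ is orthogonal. Let $x\ne0$ be $k$-sparse, $\nu=0$, $(\alpha,\beta)=(1,0)$ and $x^1=A^Ty$. Then $u^1=0$, so $x^2=0$ and $r_2=\|x\|=\|Ex\|=r_1$. This is incompatible with (4.4), which would give $r_2\le\theta r_1$ with $\theta<1$.

## 5 Conclusions

The error bounds of Sun, Zhou and Zhao for HBROT$\omega$ and HBROTP$\omega$ follow from one estimate at the vertices of $\mathcal P^k$ and a telescoping inequality for the residuals, together with the standard lemmas on least squares and two-step recurrences. The argument recovers their theorem in full. It also yields smaller constants and the single parameter condition (4.8). We do not know whether the resulting RIP bounds, or their dependence on $\omega$, are optimal.
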